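# The region of optimality of the tight-constraints mechanism: priors and gain functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** ElSalamouny, Chatzikokolakis and Palamidessi proved that the tight-constraints mechanism, when it exists, has optimal utility for the binary gain and every regular prior. We determine how far these hypotheses can be relaxed.

On any finite metric space the mechanism is optimal for every *semiregular* prior, a class that contains the regular priors and is defined by cut inequalities. If the diagonal of the mechanism is positive, which is automatic for all but finitely many $\epsilon$, it is optimal for no other prior. For queries, the existence hypothesis is necessary: without it, no mechanism is optimal for all regular priors.

Again assuming a positive diagonal, we characterise the gain functions for which the mechanism, without remapping, is optimal for all regular priors. The condition does not involve $\epsilon$. For sums of values in $\{0,\dots,v\}$ we give the region explicitly. When $e^\epsilon>2v+1$, we also determine the utility lost outside it, up to a factor independent of the size of the database.

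## 1 Introduction

A curator who publishes a statistic under differential privacy [3] chooses the noise once, while the published value is read by many users. Each user has her own prior on the true answer and her own gain function, and turns the published value into the guess that suits her best. The curator would like to know which users could have been served better by a different mechanism at the same privacy level.

For a counting query and monotone losses, none could: the geometric mechanism is optimal for all of them [4]. Brenner and Nissim showed that this fails as soon as the adjacency graph of the answers contains a cycle, as it does for sums and histograms [5]. ElSalamouny, Chatzikokolakis and Palamidessi [1] recovered a positive statement by restricting the users. They introduced a polytope of *$\epsilon$-regular* priors and a *tight-constraints mechanism*, and proved that the mechanism, if it exists, is optimal on the polytope for the binary gain. They later extended this to arbitrary metrics [2]. The problems left open in [1] are to treat other gains and to understand the behaviour of the mechanism outside the polytope.

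Regularity is demanding. A regular prior has full support and changes by a factor of at most $e^\epsilon$ between adjacent answers. A user who can exclude one answer is therefore not covered. Neither is a user who models a count over a large population by a binomial distribution. The theorem of [1] does not say whether such users actually lose anything.

Later work has approached the problem from other sides. Fernandes, McIver, Palamidessi and Ding [6] study which losses admit a mechanism optimal for *all* priors. Aldà and Simon [7] use linear programming to give regularity conditions on a graph under which the exponential mechanism minimises the average error. Bounds on the number of correctly guessed records, attained by randomised response, are known for uniform bits [8] and have been extended to product priors [9]. Zhang [10] measures approximate universality in the local model.

Here we look for conditions that are both necessary and sufficient. Our tools are standard: linear programming duality, used for optimal mechanisms in [4, 7, 11], and the pattern of tight constraints in a column, studied in [4, 15].

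**Contribution**

- For the binary gain, a tight-constraints mechanism is optimal for all *$\epsilon$-semiregular* priors. If its diagonal is positive, it is optimal for no others (Theorem 2). For all but finitely many $\epsilon$, membership is decided by one linear system and one minimum cut per answer.
- For a query, a mechanism optimal for all regular priors exists only if a tight-constraints mechanism does. So, for all but finitely many $\epsilon$, the semiregular priors are the largest class to which the theorem of [1] can be extended, whatever mechanism is used (Corollary 1).
- For a positive diagonal, we find all the gains for which the mechanism, without remapping, is optimal for every regular prior (Theorem 3). On databases they include every gain that decreases with the set of wrongly guessed records. On sum queries other than counts, only the binary gain and its trivial variants qualify.
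- For sum queries, and all but finitely many $\epsilon$ at which the mechanism exists, the region is given by two inequalities per answer. The regular priors form an exponentially small part of it, and the total violation of the inequalities bounds the lost utility from both sides (Theorem 4).

**Plan of the paper.** Section 2 fixes the model. Section 3 defines the semiregular priors, and Section 4 bounds their utility and leakage. Section 5 contains the optimality theorems, Section 6 treats sum queries, and Section 7 lists what remains open. Proofs not given in the text are in Appendix A. Appendix B discusses the exceptional values of $\epsilon$.

## 2 Preliminaries

### 2.1 Differential privacy

Let $(\mathcal R,d)$ be a finite metric space with at least two points. In the *graph case*, $d$ is the shortest-path distance of a connected graph. This is the setting of [1], where $\mathcal R$ is the range of a query, answers on adjacent databases are adjacent, and mechanisms are oblivious.

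Fix $\epsilon>0$. Put $\alpha=e^{-\epsilon}$ and $\phi_{ij}=e^{-\epsilon d(i,j)}$, and let $\Phi=(\phi_{ij})$, with columns $\Phi_k$. A *mechanism* is a stochastic matrix $X$ with rows indexed by $\mathcal R$ and finitely many columns $X_o$. We consider only $\epsilon$-differentially private mechanisms, that is, those whose columns lie in the cone

$$K=\{p\in\mathbb R^{\mathcal R}:\ p_j\ge\phi_{ij}\,p_i\ \text{ for all } i,j\}.$$

The vectors of $K$ are nonnegative, every $\Phi_k$ lies in $K$, and $\mathbf 1$ is an interior point. The dual cone $K^*=\{c: c\cdot p\ge0\ \forall p\in K\}$ contains the unit vectors $e_j$ and the vectors $e_j-\phi_{ij}e_i$.

**Definition 1.** A *tight-constraints mechanism* [1] is a matrix $T$ with columns $w_k\Phi_k$, where $w\ge0$ and $\Phi w=\mathbf 1$. It is *proper* if its diagonal $w$ is strictly positive. The level $\epsilon$ is *generic* if $\Phi$ is invertible and $\Phi^{-1}\mathbf 1$ has no zero entry.

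Solutions of $\Phi w=\mathbf 1$ are also known as weightings of the metric space [14]. At a generic level there is at most one tight-constraints mechanism, and it is proper. All but finitely many $\epsilon$ are generic (Appendix B).

### 2.2 Utility model

A user has a prior $\pi$, a finite set of guesses, and a real gain $g(j,a)$ for guessing $a$ when the answer is $j$. Put $q^a_j=\pi_j\,g(j,a)$. With the best remap of outputs to guesses, her utility is

$$\mathcal U(X,\pi)=\sum_o\max_a\ q^a\cdot X_o .$$

Let $\mathcal U^*(\pi)$ be its maximum over all mechanisms, and call $X$ *optimal* if it attains this value. When guesses and outputs are both indexed by $\mathcal R$, we say that $X$ is *optimal without remapping* if $\sum_a q^a\cdot X_a=\mathcal U^*(\pi)$. Rescaling $\pi$ does not affect optimality, so we sometimes leave priors unnormalised.

The *envelope* of the user is the vector $h_k=\max_a q^a\cdot\Phi_k$. Thus $\mathcal U(T,\pi)=w\cdot h$. Unless another gain is specified we use the binary gain, for which

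$$q^a=\pi_ae_a,\qquad h_k=\max_a\pi_a\phi_{ak}.$$

In this case $h\ge\pi$, with equality when $\pi\in K$.

**Lemma 1 (duality).** *For every gain, $\mathcal U^*(\pi)=\min\{y\cdot\mathbf 1:\ y-q^a\in K^*\text{ for all }a\}$.*

A prior is *$\epsilon$-regular* if $\pi=y\Phi$ for some $y\ge0$. Theorem 3 of [1] states that, if a tight-constraints mechanism exists, the mechanisms optimal for all regular priors are those that can be remapped to a tight-constraints mechanism.

## 3 $\epsilon$-Semiregular priors

The constraint $p_j\ge\phi_{ij}p_i$ is tight at $p=\Phi_k$ exactly when $i$ lies between $k$ and $j$. This suggests ordering the answers as seen from $k$.

**Definition 2.** Write $i\preceq_k j$ if $d(k,j)=d(k,i)+d(i,j)$. This is a partial order with least element $k$. A set $S$ is a *$k$-upset* if $i\in S$ and $i\preceq_kj$ imply $j\in S$. For a vector $c$, put

$$\operatorname{cut}_k(c,S)=\sum_{j\in S}c_j\,\phi_{jk}.$$

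The only $k$-upset containing $k$ is $\mathcal R$. We write $\Phi_k^S$ for the vector equal to $\Phi_k$ on $S$ and to zero elsewhere.

**Lemma 2 (cuts).** *Suppose $c\cdot\Phi_k=0$. Then $c\in K^*$ iff $\operatorname{cut}_k(c,S)\ge0$ for every $k$-upset $S$. Moreover, in the graph case, $\Phi_k+\delta\Phi_k^S\in K$ for every $k$-upset $S$ and $0\le\delta\le e^\epsilon-1$.*

**Definition 3 ($\epsilon$-semiregular prior).** A vector $y$ is *cut-nonnegative* if $\operatorname{cut}_k(y,S)\ge0$ for every $k$ and every $k$-upset $S$ not containing $k$. A prior is *$\epsilon$-semiregular* if its envelope for the binary gain is $h=y\Phi$ for some cut-nonnegative $y$.

Applying Lemma 2 to $c=y-(y\Phi)_ke_k$ gives

$$y\text{ is cut-nonnegative}\iff y-(y\Phi)_k\,e_k\in K^*\ \text{ for all }k.\tag{1}$$

A regular prior lies in $K$, hence equals its envelope, and is therefore semiregular. The definition relaxes regularity in two ways. It constrains the envelope instead of the prior, so the prior may have zeros and jumps. It also lets $y$ have negative entries, provided the entries lying beyond them compensate.

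When $\Phi$ is invertible, $y=h\Phi^{-1}$ is unique. Finding an upset of minimum weight is a minimum-cut problem [13], so $|\mathcal R|$ minimum cuts then decide semiregularity.

We next compare the sizes of the two regions. In the graph case, call $j$ *inner* if for every $k$ it has a neighbour farther from $k$ than itself. These are the non-boundary vertices of [16].

**Proposition 1 (volume).** *Consider a graph of maximum degree $\Delta$ for which $\Phi$ is invertible, and let $J$ be a set of pairwise non-adjacent inner answers. Then the volume of the semiregular priors is at least $(1+\alpha^2/\Delta)^{|J|}$ times that of the regular priors.*

Some graphs have no inner answers. On the Hamming graph of databases, for instance, each singleton is an upset for some $k$, and the enlargement comes only from the envelope.

## 4 Upper bounds for utility and min-mutual information

For the binary gain, the min-mutual information of $X$ is $\mathcal L(X,\pi)=\log_2(\mathcal U(X,\pi)/\max_i\pi_i)$; see [1, Proposition 5]. The bounds of [1] on both quantities require $y\ge0$. Cut-nonnegativity is enough.

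**Theorem 1 (upper bounds).** *Let $y$ be cut-nonnegative with $y\Phi\ge\pi$. Then, for the binary gain, every mechanism $X$ satisfies*

$$\mathcal U(X,\pi)\le\sum_iy_i,\qquad \mathcal L(X,\pi)\le\log_2\frac{\sum_iy_i}{\max_i\pi_i}.$$

*Proof.* By (1), and since $e_k\in K^*$, we have $y-\pi_ke_k\in K^*$ for all $k$. Apply Lemma 1. □

## 5 Optimality of tight-constraints mechanisms

We start from the form that complementary slackness takes for these mechanisms.

**Lemma 3 (certificate).** *For any gain, a tight-constraints mechanism is optimal for $\pi$ iff there is a vector $y$ such that $y-q^a\in K^*$ for all $a$, and $y\cdot\Phi_k=h_k$ whenever $w_k>0$.*

### 5.1 The binary gain

**Theorem 2 (exact region of optimality).** *Consider the binary gain, with either utility or min-mutual information as the objective.*

1. *Every tight-constraints mechanism is optimal for every $\epsilon$-semiregular prior.*
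2. *A proper tight-constraints mechanism is optimal for no other prior.*
3. *In the graph case, for every $\epsilon>0$, a mechanism is optimal for all $\epsilon$-regular priors iff each of its columns is a multiple of some $\Phi_k$. In particular, such a mechanism exists iff a tight-constraints mechanism exists.*

*Proof.* For a fixed prior $\mathcal L$ increases with $\mathcal U$, so it suffices to consider utility.

(1) Let $h=y\Phi$ with $y$ cut-nonnegative. Then $\mathcal U(T,\pi)=y\Phi w=y\cdot\mathbf 1$. Since $h\ge\pi$, this is optimal by Theorem 1.

(2) Let $T$ be proper and optimal for $\pi$. Lemma 3 gives $y$ with $y\Phi=h$ and $y-\pi_ae_a\in K^*$ for all $a$. Given $k$, choose $a$ with $h_k=\pi_a\phi_{ak}$. Then

$$y-h_ke_k=(y-\pi_ae_a)+\pi_a(e_a-\phi_{ak}e_k)\in K^*.$$

By (1) in Section 3, $y$ is cut-nonnegative.

(3) Suppose each column of $X$ is a multiple of some $\Phi_k$. Merging proportional columns changes no utility and yields a tight-constraints mechanism, so part 1 applies.

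Conversely, let $X$ be optimal for all regular priors. Fix $i\ne j$ and consider the regular prior $\pi=\Phi_i+\Phi_j$. We first show that $\mathcal U^*(\pi)\ge2$.

Take a shortest path $i=s_0,\dots,s_D=j$. Define a mechanism $Y$ as follows: send the answer $l$ to $\min(d(i,l),D)$, apply the truncated geometric mechanism on $\{0,\dots,D\}$, and report $s_t$ when the result is $t$. The first map does not increase distances, so $Y$ is private. The truncated geometric mechanism is the tight-constraints mechanism of a path, so

$$Y_{is_t}=\phi_{is_t}Y_{s_ts_t},\qquad Y_{js_t}=\phi_{js_t}Y_{s_ts_t}.$$

Hence $\sum_t\pi_{s_t}Y_{s_ts_t}=\sum_t(Y_{is_t}+Y_{js_t})=2$.

For $X$, privacy gives

$$2\le\mathcal U(X,\pi)=\sum_o\max_a(\phi_{ia}+\phi_{ja})X_{ao}\le\sum_o(X_{io}+X_{jo})=2 .$$

So for every $o$ and every $i\ne j$ there is an $a$ with

$$X_{io}=\phi_{ia}X_{ao}\quad\text{and}\quad X_{jo}=\phi_{ja}X_{ao}.$$

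Fix a nonzero column $o$, and let $i$ be the position of its largest entry. The first equality then forces $a=i$, whatever $j$ is. The second gives $X_o=X_{io}\Phi_i$. □

Appendix B shows that properness cannot be dropped from part 2. The three parts together give the following dichotomy.

**Corollary 1.** *Consider the graph case, the binary gain and a generic $\epsilon$. If there is no tight-constraints mechanism, then no mechanism is optimal for all regular priors. If there is one, then a class containing the regular priors has a common optimal mechanism iff all its members are semiregular.*

The nonnegativity required in [1] has a meaning of its own: it is what survives repetition. Give $\mathcal R^m$ the sum of the coordinate distances, as when one query is asked of $m$ disjoint populations. Its matrix is $\Phi^{\otimes m}$, and adding noise independently gives the tight-constraints mechanism $T^{\otimes m}$.

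**Proposition 2 (repetition).** *Let $\epsilon$ be generic and let $T$ exist. For the binary gain, $T^{\otimes m}$ is optimal for $\pi^{\otimes m}$ for every $m$ iff $h\Phi^{-1}\ge0$.*

*Example 1.* Take a count with range $\{0,1,2\}$ and $\pi\propto(1,0,1)$. Then $h\propto(1,\alpha,1)$ and $y\propto(1,-\alpha,1)$, which is cut-nonnegative. For two copies, take $k=(0,0)$ and $S=\{(1,2),(2,1),(2,2)\}$. The cut is $-\alpha^4<0$. So at every $\epsilon$, independent geometric noise is suboptimal for these two independent counts.

*Example 2.* Let $\pi$ be a log-concave prior on a count, such as a binomial. The ratios $\rho_s=h_s/h_{s-1}$ are those of $\pi$ clipped to $[\alpha,1/\alpha]$, so they are nonincreasing. The inverse of $\Phi$ is tridiagonal, and at interior points

$$(1-\alpha^2)\,y_s=h_s\bigl(1+\alpha^2-\alpha(\rho_s^{-1}+\rho_{s+1})\bigr)\ge0 .$$

At the left end, $(1-\alpha^2)y_0=h_0-\alpha h_1\ge0$, and similarly at the right end. Envelopes and the vectors $y$ multiply across coordinates. Hence every product of log-concave priors on counts over disjoint populations is semiregular, at every $\epsilon$.

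### 5.2 Other gain functions

From now on the guesses are the answers. Suppose $T$ is proper and $k$ is a best guess on output $k$, for every $k$. By Lemmas 2 and 3, $T$ is then optimal iff some solution of $y\Phi=h$ satisfies

$$\operatorname{cut}_k(y-q^k,S)\ge0\quad\text{for every }k\text{ and every }k\text{-upset }S.\tag{2}$$

This describes the region for a given gain. One consequence parallels the optimality of randomised response at large $\epsilon$ in [11].

**Corollary 2.** *Let $\pi$ have full support, and let $g(j,j)>g(j,a)$ for all $a\ne j$. For all sufficiently large $\epsilon$, the tight-constraints mechanism exists and is optimal without remapping.*

For the binary gain, the theorem of [1] serves all regular users with no remapping at all. We now find the gains for which this remains true. For $i\ne a$, the *ellipses* with foci $i,a$ are the level sets of $j\mapsto d(i,j)+d(a,j)$.

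**Definition 4 (exchange condition).** A gain $g$ satisfies the *exchange condition* if

$$\sum_{j\in S\cap E}\bigl(g(j,i)-g(j,a)\bigr)\ge0$$

for all $i\ne a$, every ellipse $E$ with foci $i,a$, and every $a$-upset $S$.

Taking $S=\mathcal R$ and swapping $i$ and $a$ shows that the sum over a whole ellipse is then zero. The binary gain satisfies the condition, because $a\in S$ implies $i\in S$.

**Theorem 3 (gain functions).** *Let $T$ be a tight-constraints mechanism on a finite metric space.*

1. *If $g$ satisfies the exchange condition, then $T$ is optimal without remapping for every regular prior $\pi=y\Phi$ (with $y\ge 0$), and $\mathcal U^*(\pi)=\sum_iy_i\sum_j\phi_{ij}\,g(j,i)$.*
2. *If $T$ is proper and is optimal without remapping for every regular prior, then $g$ satisfies the exchange condition.*

*Proof.* Put $c^{ia}_j=\phi_{ij}(g(j,i)-g(j,a))$. Note that

$$c^{ia}\cdot\Phi_a=-\,c^{ai}\cdot\Phi_i.\tag{3}$$

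We first show that the exchange condition is equivalent to

$$c^{ia}\in K^*\quad\text{for all }i,a.\tag{4}$$

Let $s(j)=d(i,j)+d(a,j)$ and $\mu_j=e^{-\epsilon s(j)}(g(j,i)-g(j,a))$, and write $\mu(S)=\sum_{j\in S}\mu_j$. Then $\operatorname{cut}_a(c^{ia},S)=\mu(S)$ and $\operatorname{cut}_i(c^{ai},S)=-\mu(S)$.

Under the exchange condition, summing over the ellipses gives $\mu(\mathcal R)=0$ and $\mu(S)\ge0$ for all $a$-upsets. Lemma 2 then gives (4).

Conversely, assume (4). Both inner products in (3) are nonnegative, so both vanish. By Lemma 2, $\mu$ is nonnegative on $a$-upsets and nonpositive on $i$-upsets. By the triangle inequality, $s$ is nondecreasing for both $\preceq_a$ and $\preceq_i$. So $\{s>t\}$ is an upset for both orders, and $\mu(\{s>t\})=0$.

If $S$ is an $a$-upset, so is $(S\cap\{s=t\})\cup\{s>t\}$. Hence $\mu(S\cap\{s=t\})\ge0$. Dividing by $e^{-\epsilon t}$ gives the exchange condition.

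*Part 1.* Let $z_j=\sum_iy_i\phi_{ij}g(j,i)$. Then $z-q^a=\sum_iy_ic^{ia}$. By (4) and (3), this vector lies in $K^*$ and is orthogonal to $\Phi_a$. So the utility of $T$ without remapping is

$$\sum_aw_a\,q^a\cdot\Phi_a=\sum_aw_a\,z\cdot\Phi_a=z\cdot\mathbf 1,$$

which is optimal by Lemma 1.

*Part 2.* For the prior $\Phi_i$ we have $c^{ia}=q^i-q^a$. Since $w_a>0$, the guess $a$ must be a best guess on output $a$, so $c^{ia}\cdot\Phi_a\le0$. This holds for all $i,a$, so (3) forces equality. Therefore

$$\mathcal U^*(\Phi_i)=\sum_aw_a\,q^i\cdot\Phi_a=q^i\cdot\mathbf 1 .$$

Now let $p\in K$. For small $\tau>0$, the vectors $\tau p$ and $\mathbf 1-\tau p$ are the columns of a mechanism. Guessing $a$ on the first and $i$ on the second gives utility $q^i\cdot\mathbf 1-\tau\,c^{ia}\cdot p$. This cannot exceed the optimum, so $c^{ia}\cdot p\ge0$. Thus (4) holds. □

Call a gain *monotone* if it is a nonincreasing function of $d(j,a)$. Write $B(a,r)$ for the closed ball. Say that the space *exchanges balls* if for all $i,a,r$ there is a bijection

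$$\theta:B(a,r)\setminus B(i,r)\to B(i,r)\setminus B(a,r)\quad\text{with } j\preceq_a\theta(j)\text{ and }\theta(j)\preceq_ij .$$

**Corollary 3.** *If the space exchanges balls, then for every $\epsilon$ a proper tight-constraints mechanism exists and is optimal without remapping for all regular priors and all monotone gains. Conversely, if a proper tight-constraints mechanism has this property at one value of $\epsilon$, then the space exchanges balls.*

**Proposition 3.** *The exchange condition holds in the following cases.*

1. *On the Hamming graph $V^u$, for every gain that is a nonincreasing function of the set $\{l:j_l\ne a_l\}$, ordered by inclusion.*
2. *On the Johnson graph, whose answers are the subsets of a fixed size and are adjacent when they differ by one swap, for every monotone gain.*

On $V^u$ the mechanism is independent randomised response. So it is optimal for all these gains and all regular priors, including correlated ones. The upper bound in this special case is close to those of [8, 9], since regular priors on $V^u$ are mixtures of product priors.

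## 6 Case-study: sum queries

Consider the sum of $u\ge2$ values in $\{0,\dots,v\}$. Put $N=uv$, so that $\mathcal R=\{0,\dots,N\}$ and $d(i,j)=\lceil|i-j|/v\rceil$.

The answers $v,\dots,N-v$ are inner, because one can always move $v$ steps away from $k$. Take every $(v+1)$-th of them in Proposition 1. For fixed $v$ and $\epsilon$, whenever $\Phi$ is invertible, the regular priors then fill a fraction of the semiregular region that is exponentially small in $u$.

The number of upsets is large, but few of them matter. Extend $y$ by zero outside $\mathcal R$, and for $0\le i<N$ define the *ray sums*

$$A_i=\sum_{r\ge0}\alpha^r\,y_{i+1+rv},\qquad B_i=\sum_{r\ge0}\alpha^r\,y_{i-rv}.$$

**Lemma 4.** *A vector $y$ is cut-nonnegative iff all its ray sums are nonnegative.*

We write $t^-=\max(-t,0)$, and $\|\cdot\|$ for the maximum norm and the matrix norm it induces.

**Theorem 4 (sum queries).** *Let $\epsilon$ be generic and let $T$ exist. Consider the binary gain and any prior $\pi$. Form the ray sums of $y=h\Phi^{-1}$, and put $D=\sum_i(A_i^-+B_i^-)$. Then*

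$$\gamma D\le\mathcal U^*(\pi)-\mathcal U(T,\pi)\le D,\qquad\text{where }\ \gamma=\frac{(1-\alpha)\min_kw_k^2}{12\,\|\Phi^{-1}\|}.$$

*In particular, $T$ is optimal iff the $2N$ ray sums are nonnegative. If $\kappa=2v/(e^\epsilon-1)<1$, then the hypotheses on $\epsilon$ and $T$ hold for every $u$, and $\gamma\ge(1-\alpha)(1-\kappa)^3/12$.*

When $T$ does not exist, Theorem 2 says that no mechanism serves all regular priors. For sums, only $2(v-1)$ of the corner priors $\Phi_j$ need be given up.

Define the *folded staircase mechanism* as follows. Add integer noise $t$ with probability proportional to $\alpha^{\lceil|t|/v\rceil}$, which is a discrete staircase distribution [12]. If the result lies outside $\mathcal R$, move it towards $\mathcal R$ in steps of $v$ until it enters.

**Proposition 4.** *For every $\epsilon>0$ and the binary gain, the folded staircase mechanism is optimal for every prior whose envelope is $y\Phi$ with $y$ cut-nonnegative and supported in $\{v-1,\dots,N-v+1\}$.*

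Finally, in contrast with databases, sums allow no new gains on the whole regular region without remapping.

**Proposition 5.** *For $v\ge2$, the gains satisfying the exchange condition are exactly those of the form $g(j,a)=\beta_j+\lambda\,[j=a]$ with $\lambda\ge0$.*

## 7 Conclusion and future work

We have examined the three hypotheses of the optimality theorem of [1]. For a proper mechanism, regularity of the prior can be weakened exactly to semiregularity. For a proper mechanism used without remapping, the binary gain can be replaced exactly by the gains satisfying the exchange condition. For queries, the existence hypothesis cannot be removed.

Three questions remain. We proved the necessity of the existence hypothesis only for graph metrics. We have not classified the gains for which the mechanism is optimal on all regular priors when each user may remap; counting queries show that this class can be larger [4]. Finally, we have two-sided estimates of the lost utility only for sum queries.

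## Appendix

## A Proofs

**Proof of Lemma 1.** Merge the outputs that have the same best guess. This shows that $\mathcal U^*(\pi)$ is the maximum of $\sum_aq^a\cdot X_a$ subject to $X_a\in K$ and $\sum_aX_a=\mathbf 1$. Since $K$ is polyhedral, this is a linear program, and it is feasible and bounded. Its dual, with multiplier $y$ for the equality, is the stated minimum. □

**Proof of Lemma 2.** Let $p\in K$ and $f_j=p_j/\phi_{jk}$. If $i\preceq_kj$, then $\phi_{jk}=\phi_{ij}\phi_{ik}$, so $p_j\ge\phi_{ij}p_i$ gives $f_j\ge f_i$. Hence the sets $\{f>t\}$ are $k$-upsets, and

$$c\cdot p=\int_0^\infty\operatorname{cut}_k(c,\{f>t\})\,dt .$$

So nonnegative cuts imply $c\in K^*$.

Conversely, let $S$ be a $k$-upset and $p=\Phi_k+\delta\Phi_k^S$ with $\delta\ge0$. The constraint $p_j\ge\phi_{ij}p_i$ can fail only if $i\in S$ and $j\notin S$. In that case $i\not\preceq_kj$, so $\phi_{jk}>\phi_{ij}\phi_{ik}$. In the graph case the ratio of the two sides is at least $e^\epsilon$, because distances are integers.

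Thus $p\in K$ for small $\delta>0$, and for all $\delta\le e^\epsilon-1$ in the graph case. If $c\in K^*$, then $0\le c\cdot p=\delta\operatorname{cut}_k(c,S)$. □

**Proof of Proposition 1.** For $j\in J$, put $b^j=\sum_{j'\sim j}e_{j'}-\alpha e_j$. A $k$-upset that contains $j$ also contains a neighbour $j'$ with $\phi_{j'k}=\alpha\phi_{jk}$. So every cut of $b^j$ is nonnegative, including those with $S=\mathcal R$.

For $I\subseteq J$, let $C_I$ be the cone generated by the $b^j$ with $j\in I$ and the $e_j$ with $j\notin I$. Every $y\in C_I$ is cut-nonnegative. Pairing the vectors in (1) with the columns of $\Phi$ shows that $y\Phi\in K$. So for $y\neq0$, the vector $y\Phi$ is its own envelope and is a semiregular prior after normalisation.

These priors form a simplex $P_I$, and $P_\emptyset$ is the regular region. Since $J$ has no adjacent pair, an interior point of $C_I$ is negative on $I$ and positive on $J\setminus I$. As $\Phi$ is invertible, the simplices $P_I$ have disjoint interiors.

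The generators of $C_I$ have determinant $\pm\alpha^{|I|}$. Let $\sigma=\Phi\mathbf 1$, so that the entries of $y\Phi$ sum to $y\cdot\sigma$. Since $\sigma\in K$, we have $0<b^j\cdot\sigma\le\Delta\sigma_j/\alpha$. The volume of a simplex of priors is proportional to the absolute determinant of its vertices, so

$$\frac{\operatorname{vol}P_I}{\operatorname{vol}P_\emptyset}=\prod_{j\in I}\frac{\alpha\,\sigma_j}{b^j\cdot\sigma}\ge\Bigl(\frac{\alpha^2}{\Delta}\Bigr)^{|I|}.$$

Summing over $I\subseteq J$ gives the claim. □

**Proof of Lemma 3.** If $y-q^a\in K^*$ for all $a$, then $y\cdot\Phi_k\ge h_k$ for all $k$. Since $\Phi w=\mathbf 1$,

$$y\cdot\mathbf 1-\mathcal U(T,\pi)=\sum_kw_k\,(y\cdot\Phi_k-h_k),$$

and every term is nonnegative. By Lemma 1, $T$ is optimal iff this sum vanishes for some such $y$. □

**Proof of Proposition 2.** Let $y=h\Phi^{-1}$. The envelope of $\pi^{\otimes m}$ is $h^{\otimes m}=y^{\otimes m}\Phi^{\otimes m}$, the matrix $\Phi^{\otimes m}$ is invertible, and $T^{\otimes m}$ is proper. By Theorem 2, $T^{\otimes m}$ is optimal iff $y^{\otimes m}$ is cut-nonnegative. This holds if $y\ge0$.

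Suppose instead that $y$ has a negative entry. Fix $k$ and put $\mu_j=y_j\phi_{jk}$. Then $\sum_j\mu_j=h_k>0$, and $M=\sum_j|\mu_j|>h_k$. Let $d_0$ be the least positive distance. On $\mathcal R^m$ define

$$f(x)=\sum_ld(k,x_l)+d_0\,[\mu^{\otimes m}(x)<0].$$

Along a strict relation of the order based at $(k,\dots,k)$, the first term grows by at least $d_0$. So $f$ is nonnegative and nondecreasing, and is a nonnegative combination of indicators of upsets. If $y^{\otimes m}$ is cut-nonnegative, it follows that

$$0\le\sum_x\mu^{\otimes m}(x)f(x)=m\,h_k^{m-1}\sum_j\mu_j\,d(k,j)-\frac{d_0}{2}\,(M^m-h_k^m).$$

This is false for large $m$. □

**Proof of Corollary 2.** As $\epsilon\to\infty$, $\Phi$ tends to the identity. Hence $w\to\mathbf 1$, the guess $k$ becomes the best guess on output $k$, and $y=h\Phi^{-1}$ tends to $(\pi_jg(j,j))_j$. For large $\epsilon$ we therefore have $y_j>q^k_j$ for all $j\ne k$. This gives (2) for the upsets not containing $k$. For $S=\mathcal R$ the cut is zero. □

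**Proof of Corollary 3.** A monotone gain is a constant plus a nonnegative combination of the gains $[d(j,a)\le r]$. So all monotone gains satisfy the exchange condition iff these do.

Put $P=B(a,r)\setminus B(i,r)$ and $Q=B(i,r)\setminus B(a,r)$. The condition reads

$$|S\cap E\cap Q|\ge|S\cap E\cap P|,$$

and it forces $|E\cap P|=|E\cap Q|$. Apply it to the upset generated by a subset of $E\cap P$. By Hall's theorem, we obtain a bijection $\theta:E\cap P\to E\cap Q$ with $j\preceq_a\theta(j)$. Conversely, such bijections imply the inequalities. Given $j\preceq_a\theta(j)$, the two points lie on the same ellipse iff $\theta(j)\preceq_ij$. So the exchange condition for all monotone gains is equivalent to the exchange of balls.

If the space exchanges balls, then balls of equal radius have equal size. Hence $\Phi\mathbf 1$ is constant, and a proper tight-constraints mechanism with constant diagonal exists for every $\epsilon$. Both statements now follow from Theorem 3. □

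**Proof of Proposition 3.** We verify (4). Move from $i$ to $a$ along a shortest path. By telescoping, it is enough to show, for each step $b\to b'$, that the vector $\bigl(\phi_{ij}(g(j,b)-g(j,b'))\bigr)_j$ lies in $K^*$.

In the Hamming graph, the step changes some coordinate $l$ from $i_l$ to $a_l$. Pair each $j$ having $j_l=i_l$ with the point $j'$ obtained by the same change.

In the Johnson graph, the step replaces some $x\in i$ by some $x'\notin i$. Pair each $j$ containing $x$ but not $x'$ with the set $j'$ obtained by the same replacement.

In both cases, unpaired points have $g(j,b)=g(j,b')$. Each pair is adjacent and satisfies $\phi_{ij'}=\alpha\phi_{ij}$ and

$$\eta:=g(j,b)-g(j,b')=g(j',b')-g(j',b)\ge0 .$$

The pair therefore contributes $\eta\,\phi_{ij}(e_j-\alpha e_{j'})\in K^*$. □

**Proof of Lemma 4.** We have $j\preceq_kj+v$ for $j>k$, and $j\preceq_kj-v$ for $j<k$. So a $k$-upset not containing $k$ is a disjoint union of rays $\{j,j+v,\dots\}$ with $j>k$ and rays $\{j,j-v,\dots\}$ with $j<k$. These contribute $\phi_{jk}A_{j-1}$ and $\phi_{jk}B_j$ to the cut, which proves sufficiency.

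For necessity, we check that the ray $\{k+1,k+1+v,\dots\}$ is a $k$-upset. Let $j=k+1+rv$ and $j\preceq_kj'$. If $k\le j'<j$, then $d(k,j')\le d(k,j)$. If $j'<k$, then $d(k,j')\le d(j,j')$. Both are incompatible with $j\preceq_kj'$, so $j'=j+t$ with $t\ge0$. The relation then reads $\lceil(t+1)/v\rceil=1+\lceil t/v\rceil$, which holds iff $v$ divides $t$.

The cut of this ray is $\alpha A_k$. By symmetry, $\{k-1,k-1-v,\dots\}$ is a $k$-upset with cut $\alpha B_{k-1}$. □

**Proof of Theorem 4.** We have $\mathcal U(T,\pi)=y\cdot\mathbf 1$.

*Upper bound.* Let $y'=y+\sum_i(A_i^-e_{i+1}+B_i^-e_i)$. Its ray sums are nonnegative, and $y'\Phi\ge h\ge\pi$. By Lemma 4 and Theorem 1, $\mathcal U^*(\pi)\le y\cdot\mathbf 1+D$.

*Lower bound.* For each $k$, let $S_k$ be the union of the right ray from $k+1$, if $A_k<0$, and the left ray from $k-1$, if $B_{k-1}<0$. Undefined ray sums count as zero. Each $S_k$ is a $k$-upset. Let $F$ be the matrix with columns $F_k=\Phi_k^{S_k}$. Then

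$$y\cdot F_k=-\alpha\,(A_k^-+B_{k-1}^-),\qquad\|F\|\le2\sum_{r\ge0}\alpha^{r+1}=\frac2{e^\epsilon-1}.$$

Put $\omega=\min_kw_k$ and $L=\|\Phi^{-1}\|$. Note that $\omega\le\|w\|\le\min(1,L)$. Choose

$$\delta=\frac{\omega\,(e^\epsilon-1)}{6L}\le e^\epsilon-1,\qquad\text{so that}\qquad\|\delta\,\Phi^{-1}F\|\le\frac\omega3\le\frac13 .$$

The system $(\Phi+\delta F)z=\mathbf 1$ is equivalent to $z=w-\delta\Phi^{-1}Fz$. It therefore has a solution, with $\|z\|\le3/2$ and $\|z-w\|\le\omega/2$. In particular $z_k\ge\omega/2$ for all $k$.

By Lemma 2, the columns $z_k(\Phi_k+\delta F_k)$ form a mechanism $X$. Since $F\ge0$,

$$\mathcal U(X,\pi)\ge h\cdot z=y\Phi z=y\cdot\mathbf 1-\delta\sum_kz_k\,y\cdot F_k\ge y\cdot\mathbf 1+\frac{\delta\alpha\omega}{2}\,D .$$

The coefficient of $D$ equals $\gamma$.

*The case $\kappa<1$.* Write $\Phi=I+H$. Then $H\ge0$ and $\|H\|\le2v\sum_{r\ge1}\alpha^r=\kappa$. So $\Phi$ is invertible and $L\le1/(1-\kappa)$. The contraction $w\mapsto\mathbf 1-Hw$ maps $[0,1]^{\mathcal R}$ into $[1-\kappa,1]^{\mathcal R}$. Its fixed point is $\Phi^{-1}\mathbf 1$, so $\omega\ge1-\kappa$. □

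**Proof of Proposition 4.** The mechanism $X$ is private, since a shift by at most $v$ changes the noise probabilities by a factor of at most $e^\epsilon$. Extend $d$ to all integers by the same formula.

Let $v-1\le j\le N-v+1$, and let the integer $l$ be folded to $k$. If $l>N$, then $k\ge N-v+1\ge j$ and $v$ divides $l-k$, so $d(j,l)=d(j,k)+d(k,l)$. The same identity holds for $l<0$ by symmetry, and trivially for $l=k$. Summing over $l$ gives $X_{jk}=\phi_{jk}X_{kk}$.

For any mechanism, $\max_a\pi_aX_{ak}\ge h_kX_{kk}$ by privacy. Hence

$$\mathcal U(X,\pi)\ge\sum_kh_kX_{kk}=\sum_jy_j\sum_k\phi_{jk}X_{kk}=\sum_jy_j ,$$

where the last step uses the support of $y$. This is optimal by Theorem 1. □

**Proof of Proposition 5.** The stated gains satisfy the condition, since the binary gain does and the terms $\beta_j$ cancel.

Conversely, assume the condition. Suppose an ellipse with foci $i,a$ is an antichain for both $\preceq_i$ and $\preceq_a$. Using the upsets generated by single points, we get $g(j,i)=g(j,a)$ for every $j$ on that ellipse.

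Take $a=i+1$. The ellipse of level $2r$ consists of points at distance $r$ from both foci, so it is such an antichain. The ellipse of level $2r+1$ is contained in $\{i-rv,\,a+rv\}$. These two points are at distance $2r+1$, while their distances to each focus differ by one. So they are incomparable when $r\ge1$.

Thus $g(j,i)=g(j,i+1)$ whenever $j\notin\{i,i+1\}$. It follows that $g(j,j)-g(j,a)$ has one value $\lambda_j$ for all $a>j$, and one value $\lambda'_j$ for all $a<j$.

For adjacent $i<a$, the ellipse of level $1$ is $\{i,a\}$, and the condition gives $\lambda_i=\lambda'_a\ge0$. Since $v\ge2$, we obtain $\lambda_i=\lambda'_{i+1}$ for $i<N$, and $\lambda_i=\lambda'_{i+2}=\lambda_{i+1}$ for $i<N-1$. So all these numbers are equal. □

## B On the non-generic privacy levels

The determinant of $\Phi$, and the numerators of $\Phi^{-1}\mathbf 1$ in Cramer's rule, are finite sums of the form $\sum_tc_te^{-\epsilon t}$. Each tends to $1$ as $\epsilon\to\infty$, so none vanishes identically. Such a sum has finitely many real zeros. Hence only finitely many $\epsilon$ are non-generic.

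At those levels, part 2 of Theorem 2 can fail. Take the complete bipartite graph with sides $P$ and $Q$, where $|P|=3$ and $|Q|=2$, and let $\alpha=1/2$. The vector $w$ equal to $2/3$ on $P$ and $0$ on $Q$ defines a tight-constraints mechanism that is not proper.

For the prior uniform on $P$, this mechanism has utility $2/3$. That is optimal by Theorem 1, applied to the vector equal to $2/9$ on $P$ and $0$ on $Q$.

The envelope of this prior is $1/3$ on $P$ and $1/6$ on $Q$. The matrix $\Phi$ is invertible: it acts as multiplication by $3/4$ on vectors that sum to zero on each side, and with determinant $3/8$ on vectors constant on each side. The unique solution of $y\Phi=h$ is $2/3$ on $P$ and $-2/3$ on $Q$.

Each point of $Q$ forms an upset as seen from the other, so $y$ is not cut-nonnegative. The mechanism is therefore optimal for a prior that is not semiregular. At such levels the exact criterion is Lemma 3.
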